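# The minimal interaction order of Optimal Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Learning Machines (OLM) have an exponential density of states. Marsili has placed them at $\gamma=1$ in a family of systems of $n$ spins, whose non-negative objective function has a stretched exponential distribution with exponent $\gamma$. We ask how many spins must interact at a time to produce this spectrum on all $2^n$ states, without auxiliary spins. No fixed order suffices, for any $\gamma>0$: in the thermodynamic limit, the smallest error per spin attainable with $d$-body interactions is $2^{-\gamma d^2+O(d)}$. For $\gamma\le1$ there is a sharp threshold at
$$d_c=\sqrt{\gamma^{-1}\log_2 n}+\kappa/\gamma ,$$
where $\kappa\approx2.66$ is an explicit integral. As $n\to\infty$, the total error diverges if $d$ stays below $d_c$ by any fixed margin. It can be made to vanish if $d$ stays above $d_c$ by any fixed margin. For $\gamma>1$ the transition lies between $d_c$ and $d_c+8$. In particular, $\sqrt{\log_2 n}+\kappa$ is the threshold order for a Gibbs distribution to obey Zipf's law at every rank.

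## 1. Introduction

Representations that are maximally informative about their input have been argued to have an exponential density of states [1]. With the right slope, this is equivalent to Zipf's law [2]. Marsili [3] calls such systems Optimal Learning Machines. He studies them within a family of objective functions $u_s\ge 0$ of $n$ spins, defined by
$$|\{s:u_s>u\}|=2^ne^{-(u/\Delta)^\gamma}.\tag{1}$$
OLM correspond to $\gamma=1$, and Zipf's law to $\gamma=\Delta=1$.

Eq. (1) fixes the levels but not their arrangement on the hypercube. Ref. [3] argues that a learning machine should have a smooth landscape, and proposes one that depends only on the distance from the optimum. That example is singular at the optimum, and it is not built from few-body interactions. Our goal is to find how far it can be improved. We measure smoothness by the order of the interactions, which also determines whether a Boltzmann machine of a given order can be an OLM.

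Several mechanisms are known to produce an approximately linear entropy. Pairwise models fitted to antibody sequences display Zipf's law over a range of ranks [4], and so do models with fluctuating latent variables [5, 6]. The closest work to ours is Ref. [7], which searches among pairwise architectures for those that best approach the OLM limit. Ref. [8] shows that pairwise models can be designed to have very unusual low-lying spectra. Ref. [9] separates interaction orders for the representation of given functions by machines with hidden units. These works do not determine the order that a prescribed density of states requires, and we know of no earlier bound of this kind for Eq. (1).

We find that the singularity noticed in Ref. [3] is unavoidable, and that it rules out every fixed order. Yet an order close to $\sqrt{\gamma^{-1}\log_2 n}$ is enough to place all $2^n$ levels with vanishing error. For $\gamma\le 1$ the lower bound and the construction agree even in the additive constant.

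The lower bound starts from symmetrisation and Markov's polynomial inequality, as in Nisan and Szegedy [10]. The same tools give a $\sqrt{\log n}$ bound on the approximate degree of Boolean functions that depend on $n$ variables, where it is not tight [11]. To obtain the additive constant we use the classical snake polynomials, which oscillate under a curved majorant (see Ref. [12]). The construction is a dense associative memory [13], with patterns of different lengths and a snake polynomial as interaction function. For $\gamma>1$, and at fixed order, we also use the Hadamard addressing of Ref. [11].

Section 2 defines the problem. Section 3 locates the threshold and Section 4 treats fixed orders. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

## 2. The density of states and the order of the interactions

A *landscape* is a function $u_s\ge0$ of $s=(\sigma_1,\dots,\sigma_n)\in\{\pm1\}^n$. It has *order at most $d$* if
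$$u_s=\sum_{|I|\le d}J_I\prod_{i\in I}\sigma_i ,$$
with arbitrary real couplings. We write $\log$ for $\log_2$. Rescaling $u$ does not change its order, so we choose units in which the right side of Eq. (1) is $2^{n-u^\gamma}$.

Let $X=u^\gamma$, and let $X_{(r)}$ be its $r$-th largest value. Eq. (1) asks that $X_{(r)}=n-\log r$. We define the error of a landscape, and the best error at a given order, by
$$\epsilon(u)=\max_{1\le r\le2^n}\big|X_{(r)}-(n-\log r)\big|,\qquad \epsilon_d(n)=\inf_{u\text{ of order}\le d}\epsilon(u).$$

For $\gamma=\Delta=1$ the Gibbs distribution of Ref. [3] is $p(s)\propto2^{u_s}$ in these units. If $\epsilon(u)\to0$, its ranked probabilities satisfy
$$p_{(r)}=\frac{1+o(1)}{r\,n\ln2}\qquad\text{uniformly in }1\le r\le2^n .$$
Conversely, if $r\,p_{(r)}$ varies by at most a factor $A$, then $u=\log p-\min\log p$ has error at most $\log A$.

Let $h$ be the binary entropy in bits. For $m\in[-1,1]$ put
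$$w(m)=1-h\Big(\frac{1-m}2\Big),\qquad W=w^{1/\gamma},\qquad \kappa=\frac1\pi\int_0^\pi\frac{-\ln w(\cos\theta)}{1-\cos\theta}\,d\theta .$$
The integrand has only logarithmic singularities. Quadrature gives $\kappa\approx2.66$, a value that the proofs do not use. The landscape of Ref. [3] is $n^{1/\gamma}W(m)$, where $m$ is the overlap with the optimum.

Throughout, $\gamma>0$ and a margin $\delta>0$ are fixed. The letters $c,C$ denote positive constants that depend only on them. Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to a uniformly random state.

## 3. A threshold in the order of the interactions

### 3.1 The neighbourhood of the optimum

**Theorem 1.** *There is $d_0=d_0(\gamma,\delta)$ such that, for all $d\ge d_0$ and all $n$,*
$$\epsilon_d(n)\ge n\,2^{-\gamma(d-\kappa/\gamma+\delta)^2}-1 .$$

The optimum has many close neighbours, and Eq. (1) allows few of them to be high. The landscape must therefore fall steeply. On the other hand, Markov's polynomial inequality $\|P'\|\le d^2\|P\|$, for degree $d$ and the maximum norm on $[-1,1]$, limits its slope. We need the following refinement, proved in Appendix A.

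**Lemma 1.** *There is $c>0$ such that, for large $d$, every polynomial $P$ of degree at most $d$ with $P(1)=1$ and $0\le P\le W+c/d^2$ on $[-1,1]$ satisfies*
$$2P'(1)\le(d-\kappa/\gamma+\delta)^2 .$$

*Proof of Theorem 1.* Let $u$ have order at most $d$ and error $\epsilon$. Let $u_0$ be its maximum, attained at $s_0$. Let $\bar u_j$ be its average over the states at Hamming distance $j$ from $s_0$.

This average is at most that of the $\binom nj$ largest values. Hence
$$\bar u_j\le\int_0^1(a-\log t)^{1/\gamma}dt,\qquad a=n-\log\tbinom nj+\epsilon .$$
Monotonicity of $L^q$ norms and the triangle inequality for $q=\max(1,1/\gamma)$ give
$$\bar u_j^{\,\gamma}\le n-\log\tbinom nj+\epsilon+C.\tag{2}$$

Put $D_+=\gamma(d-\kappa/\gamma+\delta)^2$ and $\rho=2^{-D_+}$. Suppose, for a contradiction, that $\epsilon+1<n\rho$. Then both $\epsilon/n$ and $1/n$ are less than $\rho$.

Flip each spin of $s_0$ independently with probability $\alpha$, and let $P(1-2\alpha)$ be the mean of $u/u_0$. Then $P$ has degree at most $d$, and $0\le P\le1=P(1)$. Since $u_0^\gamma\ge n-\epsilon$ and $\log\binom nj\ge nh(j/n)-\log(n+1)$, Eq. (2) gives
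$$(\bar u_j/u_0)^\gamma\le w(1-2j/n)+C\sqrt\rho .$$
The fraction of flipped spins differs from $\alpha$ by at most $n^{-1/2}\le\sqrt\rho$ on average. The functions $w$ and $y\mapsto y^{1/\gamma}$ are Hölder continuous on bounded intervals, so $P\le W+C\rho^{c}$. As $\rho^c=o(d^{-2})$, Lemma 1 with margin $\delta/2$ yields
$$2P'(1)\le\Lambda:=(d-\kappa/\gamma+\delta/2)^2 .$$

Write $P(1-2\alpha)=\sum_i\beta_i\alpha^i$. Then $\beta_0=1$ and $\beta_1\ge-\Lambda$. Iterating Markov's polynomial inequality gives $|\beta_i|\le(2d^2)^i/i!$. Expanding $u$ in the indicators of the flips shows that
$$\frac{\bar u_j}{u_0}=\sum_i\beta_i\,\frac{j(j-1)\cdots(j-i+1)}{n(n-1)\cdots(n-i+1)} .$$

Take $j=\lceil n\rho\rceil\le2n\rho$. For large $d$, the terms with $i\ge2$ add up to at most $(2d^2j/n)^2\le j/n$ in absolute value. Therefore
$$\bar u_j^{\,\gamma}\ge(n-\epsilon)\big(1-(\Lambda+1)j/n\big)^\gamma\ge n-\epsilon-\gamma(\Lambda+2)j .$$
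Compare this with Eq. (2), using $\log\binom nj\ge j\log(n/j)\ge j(D_+-1)$. We obtain
$$j\,(D_+-\gamma\Lambda-1-2\gamma)\le2\epsilon+C\le(2+C)j .$$
This is false for large $d$, because $D_+-\gamma\Lambda\sim\gamma\delta d$. ∎

### 3.2 An associative memory with the required spectrum

**Theorem 2.** *Let $d_c=\sqrt{\gamma^{-1}\log n}+\kappa/\gamma$, and let $d=d(n)$. As $n\to\infty$:*

1. *if $d\le d_c-\delta$, then $\epsilon_d(n)\to\infty$;*
2. *if $\gamma\le1$ and $d\ge d_c+\delta$, then $\epsilon_d(n)\to0$;*
3. *if $\gamma>1$ and $d\ge d_c+8+\delta$, then $\epsilon_d(n)\to0$.*

Thus, for $\gamma\le1$ and any fixed positive tolerance, the minimal order is exactly $\lceil d_c\rceil$ for all large $n$ such that $d_c$ is at distance at least $\delta$ from the integers.

Part 1 follows from Theorem 1 with margin $\delta/2$ at order $\lfloor d_c-\delta\rfloor$, since $\epsilon_d$ is non-increasing in $d$. We now describe the construction behind parts 2 and 3.

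Its building block is a peak that rewards agreement with a pattern on $\ell$ spins. The peak has to be as steep as Lemma 1 allows, and it must carry almost no Gibbs weight elsewhere. We measure that weight with the increasing function
$$\Phi(y)=(1+y)^22^y,\qquad \Phi(y+y')\le\Phi(y)\Phi(y')\quad(y,y'\ge0).$$

**Lemma 2.** *Let $D=\gamma(d-\kappa/\gamma-\delta)^2$. For large $d$ there is a polynomial $f$ of degree at most $d$, with $0\le f\le1=f(1)$ on $[-1,1]$, that has the following property. Define*
$$Y_\ell(j)=\ell\,f(1-2j/\ell)^\gamma,\qquad R_\ell(j)=\begin{cases}0&\text{if }Y_\ell(j)\le\ell-Dj,\\ Y_\ell(j)&\text{otherwise.}\end{cases}$$
*Then, for all $\ell\ge1$,*
$$2^{-\ell}\sum_{j=0}^\ell\tbinom\ell j\big[\Phi(R_\ell(j))-1\big]\le C\ell^{-30}.\tag{3}$$

The proof is in Appendix A.

Set $d=\lceil d_c+\delta\rceil$. It suffices to build a landscape with vanishing error, of order at most $d$ if $\gamma\le1$ and at most $d+8$ if $\gamma>1$. Take $f$ and $D$ from Lemma 2 with margin $\delta/2$. Then
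$$n2^{-D}\le2^{-cd}.\tag{4}$$

**Cells.** Let $M$ be the largest power of two not exceeding $d^{1/3}$. We divide the ranks $1,\dots,2^n$ into intervals, called cells. Each of the first $2M$ ranks is a cell. For $i\ge1$, the range $(2^iM,2^{i+1}M]$ is cut into $M$ equal cells.

A cell $a$ that contains $2^{n-\ell_a}$ ranks has *length* $\ell_a$. If its last rank is $r_a$, its *level* is $x_a=n-\log r_a\le\ell_a$. There are at most $2M\le d$ cells of each length. Every rank $r$ in cell $a$ satisfies $0\le n-\log r-x_a\le2/M$.

Call a cell *short* if $\ell_a\le d$, and *long* otherwise. The short cells are realised by a function $X^0$ of the first $d$ spins. List the $2^d$ configurations of these spins in any order. Going through the short cells by decreasing level, give the value $x_a$ to the next $2^{d-\ell_a}$ configurations. Give the value $0$ to those that remain. Then $0\le X^0\le d$ and, for $x>0$,
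$$\Pr(X^0\ge x)+\sum_{a\text{ long}:\ x_a\ge x}2^{-\ell_a}\le2^{-x},\tag{5}$$
with equality when $x$ is a level.

**Patterns.** Each long cell receives a pattern $\xi^a\in\{\pm1\}^{\ell_a}$. Let $j_a(s)$ be the Hamming distance between $\xi^a$ and the first $\ell_a$ spins of $s$. Write
$$m_a=1-2j_a/\ell_a,\qquad Y_a=Y_{\ell_a}(j_a),\qquad R_a=R_{\ell_a}(j_a),\qquad \mathcal C_a=\{s:j_a(s)=0\}.$$
For $\gamma\le1$ the landscape is
$$u=(X^0)^{1/\gamma}+\sum_{a\text{ long}}x_a^{1/\gamma}f(m_a),\tag{6}$$
which has order at most $d$.

**A criterion.** The error tends to zero if the following two conditions hold for some $\eta=o(1)$.

- **(L)** The sets $\mathcal C_a$ are disjoint. On $\mathcal C_a$ we have $X\ge x_a$ and $X^0\le\eta$. Everywhere, $X\ge X^0-\eta$.
- **(U)** $\Pr(X>x)\le(1+o(1))2^{-x}$, uniformly in $x$.

Indeed, let $x_a>\eta$ be a level. By (L) and the equality in Eq. (5), at least $r_a$ states have $X\ge x_a-\eta$. This is trivially true for $x_a\le\eta$ as well. Hence $X_{(r)}\ge n-\log r-\eta-2/M$ for every $r$. Letting $x$ increase to $X_{(r)}$ in (U) gives $X_{(r)}\le n-\log r+o(1)$.

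Appendix B chooses the patterns so that Eq. (6) satisfies (L) and (U). Appendix C treats $\gamma>1$.

## 4. The thermodynamic limit

The thermodynamics of Ref. [3] only needs Eq. (1) to leading exponential order, that is, $\epsilon=o(n)$. Theorem 1 and monotonicity in $d$ show that even this fails at every fixed order. The defect, however, decreases very rapidly with $d$.

**Theorem 3.** *For every fixed $d$ that is large enough in terms of $\gamma$ and $\delta$,*
$$2^{-\gamma(d-\kappa/\gamma+\delta)^2}\le\liminf_{n\to\infty}\frac{\epsilon_d(n)}n\le\limsup_{n\to\infty}\frac{\epsilon_d(n)}n\le2^{-\gamma(d-2-\kappa/\gamma-\delta)^2}.$$

The upper bound uses a partition of unity of order two. Let $K$ be a power of two, and let $\chi_1,\dots,\chi_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix. For a block $z$ of $K$ spins define $H_b(z)=(\chi_b\cdot z/K)^2$. Orthogonality and the fourth moment of a sum of signs give
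$$\sum_bH_b=1,\qquad H_b(\chi_b)=1,\qquad \mathbb E H_b^2\le3/K^2.\tag{7}$$

*Proof of Theorem 3.* The lower bound is Theorem 1. For the upper bound, take $f$ and $D$ from Lemma 2 with degree $d-2$ and margin $\delta/2$.

Choose $K\in[\sqrt n,2\sqrt n)$ and let $z$ be the last $K$ spins. Let $m_b$ be the mean of the first $\ell_b=\lfloor b(n-K)/K\rfloor$ spins, and put
$$u=\sum_{b=1}^KH_b(z)\,\ell_b^{1/\gamma}f(m_b).$$
This has order at most $d$. At least $2^{n-K-\ell_b}$ states have $X\ge\ell_b$, so $X_{(r)}\ge n-\log r-O(\sqrt n)$.

Since $u$ is a convex combination, $X\le\max_b\ell_bf(m_b)^\gamma$. Lemma 2 then gives
$$\mathbb E\,2^X\le\sum_b\Big[\sum_j\tbinom{\ell_b}j2^{-Dj}+C\Big]\le K\big(e^{n2^{-D}}+C\big).$$
From $r2^{X_{(r)}}\le2^n\,\mathbb E2^X$ we get
$$X_{(r)}\le n-\log r+n2^{-D}\log e+O(\log n).$$
For large $d$, the other half of the margin absorbs the factor $\log e$. ∎

## 5. Discussion

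Eq. (2) shows that the example of Ref. [3] is extremal. Up to an error $\epsilon+O(\log n)$ in $X$, it bounds from above the spherical averages of every landscape with the same spectrum. Its singular slope at the optimum is the origin of the term $\sqrt{\gamma^{-1}\log n}$. The rest of its profile determines $\kappa$.

An OLM in the sense of Eq. (1) therefore cannot be a pairwise model for large $n$, nor a model of any fixed order. This conclusion concerns the whole spectrum, and its proof uses the floor $u_s\ge0$. It does not exclude pairwise models that follow Zipf's law over part of the ranks and push the remaining states far down. Nor does it concern marginals of models with hidden units.

The vanishing error in Theorem 2 cannot be replaced by zero. Suppose that $\gamma=1$ and $\epsilon(u)=0$. The rational span of the couplings then contains the logarithms of all primes up to $2^n$, which are linearly independent over $\mathbb Q$. There must be at least $c2^n/n$ couplings, which forces $d\ge n/2-O(\sqrt{n\log n})$.

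Two questions are left open. For $\gamma>1$ we have located the threshold only within a window of width eight. Moreover, low order does not imply fast relaxation, which is the second reason given in Ref. [3] for preferring smooth landscapes. The memory in Eq. (6) has many separate peaks, and we do not know whether the threshold order is compatible with rapid single-spin dynamics.

## Appendix A. Polynomials under a curved majorant

For $V\ge0$ on $[-1,1]$ with $V(1)=1$, write
$$g_V(m)=\frac{-\ln V(m)}{1-m}.$$
The *mean* of a function $g$ is $\pi^{-1}\int_0^\pi g(\cos\theta)\,d\theta$, and $\kappa[V]$ denotes the mean of $g_V$. Thus $\kappa[W]=\kappa/\gamma$. The function $g_W$ is continuous with values in $[0,\infty]$, and it is infinite only at $0$ and $1$. For even $k$, integration by parts gives
$$\kappa[m^k]=\frac{2k}\pi\int_0^{\pi/2}\frac{-\ln\cos\theta}{\sin^2\theta}\,d\theta=k .$$

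An *envelope* is a polynomial $V$ that is positive on $[-1,1]$ and has $V(1)=1$. For an envelope, $g_V(1)=V'(1)$.

**Approximation by envelopes.** Let $g$ be continuous, with $(1-m)|g|\le A$. Put
$$S(m)=\int_0^{g(m)}e^{-(1-m)t}dt,\qquad\text{so that}\qquad 1-(1-m)S=e^{-(1-m)g}.\tag{8}$$
Suppose a polynomial $\tilde S$ satisfies $\|\tilde S-S\|\le\zeta\le e^{-A}/4$. Then $V=1-(1-m)\tilde S$ is at least $e^{-A}/2$, so it is an envelope, and $\|g_V-g\|\le2e^A\zeta$. In particular, every continuous $g$ is a uniform limit of functions $g_V$.

**The snake polynomial.** Let $V$ be an envelope of degree at most $d$. By the Fejér–Riesz theorem, $V(\cos\theta)=|B(e^{i\theta})|^2$ for a real polynomial $B$ of the same degree, with $B(1)=1$ and no zero in the closed unit disc.

Expand $2\ln B(z)=\sum_{i\ge0} b_iz^i$. The $b_i$ are real, decay geometrically and sum to zero. Put $\psi(\theta)=d\theta-\sum_i b_i\sin i\theta$. Then $V(\cos\theta)\cos\psi$ is the real part of $z^{-d}B(z)^2$ on the unit circle, so it is a cosine polynomial of degree at most $d$. Hence
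$$T(\cos\theta)=V(\cos\theta)\cos^2\big(\psi(\theta)/2\big)$$
defines a polynomial $T$ of degree at most $d$, with $0\le T\le V$ and $T(1)=1$.

We have $-\ln V(\cos\theta)=\sum_i b_i(1-\cos i\theta)$ and $\pi^{-1}\int_0^\pi\frac{1-\cos i\theta}{1-\cos\theta}\,d\theta=i$. It follows that $\kappa[V]=\sum_i ib_i$ and $\psi'(0)=d-\kappa[V]$. Expanding at $\theta=0$ gives
$$2T'(1)=(d-\kappa[V])^2+2V'(1).\tag{9}$$

### A.1 Proof of Lemma 1

For a large constant $L$, choose an envelope $V$ such that
$$\min(g_W,L)-3/L\le g_V\le\min(g_W,L)-1/L .$$
By monotone convergence we may fix $L$ so that $\kappa/\gamma-\delta/2\le\kappa[V]\le\kappa/\gamma$. Also, with $c'=e^{-2L}/L$,
$$V\ge\max(W,e^{-2L})\,e^{(1-m)/L}\ge W+c'(1-m).$$

Let $T$ be the snake polynomial of $V$ for degree $d$. Its phase satisfies $\psi(0)=0$, $\psi(\pi)=d\pi$ and, for large $d$, $|\psi'|\le2d$. Let $\theta_i$ be the first point at which $\psi=i\pi$, and put $m_i=\cos\theta_i$. Then $1=m_0>\dots>m_d$, and $1-m_i\ge1/(2d^2)$ for $i\ge1$.

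With $c=c'/2$, the hypothesis gives $0\le P(m_i)\le V(m_i)$ for all $i$. Since $T=V$ at even nodes and $T=0$ at odd nodes,
$$(-1)^i\,(T-P)(m_i)\ge0 .$$
The $i$-th Lagrange basis polynomial for these nodes has a derivative of sign $(-1)^i$ at $m=1$. Hence $P'(1)\le T'(1)$. By Eq. (9),
$$2P'(1)\le(d-\kappa/\gamma+\delta/2)^2+2L\le(d-\kappa/\gamma+\delta)^2$$
for large $d$. ∎

### A.2 Proof of Lemma 2

**Construction.** Fix an even $k$ with $\gamma k\ge128$, and let $G=g_W-g_{m^k}$. Its mean is $\kappa/\gamma-k$. It tends to $-\infty$ at $0$ and to $+\infty$ at $1$, and it is continuous elsewhere. Fix $L$ large and $\tau>0$ small so that
$$G_1=\max(G,-L)+\tau(1-m)^{-1/4}$$
has mean at most $\kappa/\gamma-k+\delta/4$. Put $g=\min(G_1,\ln^2d)$. Then $(1-m)|g|$ is bounded independently of $d$.

For large $d$, $g$ equals the fixed continuous function $G_1$ on $[-1,\frac12]$. It is constant for $1-m\le c(\ln d)^{-8}$. On the rest of $[\frac12,1]$ its slope is at most $C(1-m)^{-2}\le C(\ln d)^{16}$. So the moduli of continuity of $g$, and of $S$ in Eq. (8), tend to zero at scale $2/d$.

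Jackson's theorem states that a continuous function on $[-1,1]$ can be approximated in degree $N$ to within an absolute constant times its modulus of continuity at scale $1/N$. With $N=d-k-1$, it gives an envelope $V$ of degree at most $d-k$ with $\|g_V-g\|\to0$. In particular,
$$V\le C,\qquad \kappa[V]\le\kappa/\gamma-k+\delta/2 .$$
Let $T$ be its snake polynomial for degree $d-k$. Set $f=m^kT$ and $F=f^\gamma$, so that $0\le f\le m^kV$.

**Bounds on $F$.** Write $m=1-2\alpha$. Fix $\alpha_0\le1/4$ so small that, for $0<\alpha\le\alpha_0$,
$$G\ge0,\qquad\gamma\tau(2\alpha)^{-1/4}\ge80\log(1/\alpha),\qquad80\,\alpha\log(1/\alpha)\le1 .$$
For large $d$ we have $g_V\ge0$ on this range. Hence $f\le1$ there, and $V'(1)\ge0$. There are three regimes.

(a) If $\alpha>\alpha_0$, then $g_V\ge G+\tau/2$ for large $d$. Hence $F\le(1-c)w$, which also completes the proof that $f\le1$. In addition, $F\le C|m|^{128}$.

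(b) If $d^{-4}<\alpha\le\alpha_0$, then $2\gamma g_V\ge80\log(1/\alpha)$ for large $d$. Hence
$$F\le e^{-80\alpha\log(1/\alpha)}\le1-40\,\alpha\log(1/\alpha).$$

(c) Let $\alpha\le d^{-4}$, and put $\Lambda=(d-\kappa/\gamma-\delta/2)^2$. Eq. (9) gives $2f'(1)\ge\Lambda+2k$. Since $\|f''\|\le d^4$,
$$f\le1-(\Lambda+2k)\alpha+2d^4\alpha^2\le1-\Lambda\alpha .$$
So $F\le e^{-\gamma\Lambda\alpha}\le1-(\gamma\Lambda-\gamma^2)\alpha\le1-D\alpha$ for large $d$.

**The sum in Eq. (3).** Take $\alpha=j/\ell$. In regime (c), $R_\ell(j)=0$.

In regime (b), use $\binom\ell j\le(e\ell/j)^j$ and $\Phi(Y_\ell)\le(1+\ell)^22^{Y_\ell}$. The contribution is at most
$$(1+\ell)^2\sum_{1\le j\le\ell/4}\big[e(j/\ell)^{39}\big]^j\le C\ell^{-37}\sum_{j\ge1}j^{39}2^{-j}\le C\ell^{-37}.$$

In regime (a), the terms with $|m|\le\ell^{-1/4}$ have $Y_\ell\le C\ell^{-31}$, so they contribute at most $C\ell^{-31}$. For the others, use $2^{-\ell}\binom\ell j\le2^{-\ell w}$ and $w\ge m^2/2$. They contribute at most $(1+\ell)^32^{-c\sqrt\ell}$. ∎

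## Appendix B. The case $\gamma\le1$

Number the long cells $a=1,2,\dots$ by non-decreasing length, and set $\ell_0=d$. We use two elementary bounds:
$$\mathbb E\,\Phi(X^0)\le d^3,\qquad\qquad 2^y\le2d\,[\Phi(y)-1]\quad\text{for }y\ge1/d.\tag{10}$$
The first holds for large $d$ because $X^0\le d$ and, by Eq. (5), $\mathbb E2^{X^0}\le1+d\ln2$. The second follows from $1-2^{-1/d}\ge1/(2d)$.

### B.1 The choice of the patterns

Define
$$\Pi_{<a}=\Phi(X^0)\prod_{b<a}\Phi(R_b),\qquad\Pi_{>a}=\prod_{b>a}\Phi(R_b).$$
For $\xi\in\{\pm1\}^\ell$ and a function $\varphi\ge0$ of the state, let
$$\langle\varphi\rangle_\xi=\sum_{j=0}^\ell2^{-j}\,\mathbb E\big[\varphi\mid\text{the first $\ell$ spins are at distance $j$ from }\xi\big].$$
The average of $\langle\varphi\rangle_\xi$ over all $\xi$ is at most $2\,\mathbb E\varphi$.

Given the earlier patterns, call $\xi\in\{\pm1\}^{\ell_a}$ *good* if:

- (i) $j_b(\xi)\ge\ell_b/3$ for all $b<a$;
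- (ii) $X^0(\xi)\le1/d$ and $\sum_{b<a}R_b(\xi)\le1/d$;
- (iii) $\langle\Pi_{<a}\rangle_\xi\le d^6$.

**Lemma 3.** *For large $n$ the patterns can be chosen so that all are good, and*
$$\mathbb E\big[\Phi(X^0)(\Pi_{>0}-1)\big]\le d^{-17},\tag{11}$$
$$\big\langle\Pi_{<a}(\Pi_{>a}-1)\big\rangle_{\xi^a}\le\ell_a^{-20}\,\big\langle\Pi_{<a}\big\rangle_{\xi^a}\quad\text{for all }a\ge1.\tag{12}$$

*Proof.* Draw the patterns one at a time. If the good candidates form a fraction at least $d^{-2}$, draw uniformly among them. Otherwise draw uniformly among all candidates.

In both cases the conditional law has density at most $d^2$ with respect to the uniform law. By Eq. (3), for every fixed $s$, the mean of $\Phi(R_b(s))$ given the earlier patterns is at most $1+Cd^2\ell_b^{-30}$. There are at most $d$ cells of each length. So the mean of $\Pi_{>a}(s)-1$, given the first $a$ patterns, is at most $Cd^3\ell_a^{-29}$.

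It follows that Eq. (11) fails with probability at most $Cd^{-6}$. Eq. (12) fails for a given $a$ with probability at most $Cd^3\ell_a^{-9}$. These bounds add up to $O(d^{-4})$, so we can fix an outcome in which none fails.

It remains to show that, in this outcome, every pattern was drawn among the good candidates. At any step, a fraction at least $1/(2d)$ of the candidates has $X^0\le1/d$, by Eq. (5). The other requirements exclude much less:

- Condition (i) fails for a fraction at most $\sum_be^{-\ell_b/18}=o(1/d)$, by Hoeffding's inequality.
- The second part of (ii) fails for a fraction at most $d^{-16}$, by Eq. (11) and $\Pi_{>0}-1\ge\sum_bR_b$.
- Condition (iii) fails for a fraction at most $4d^{-3}$, since Eqs. (10) and (11) give $\mathbb E\,\Pi_{<a}\le2d^3$.

The good fraction therefore exceeded $d^{-2}$ at every step. ∎

### B.2 The count of the states

All terms in Eq. (6) are non-negative, so (i) and (ii) give (L) with $\eta=1/d$. To prove (U) we may assume $x>3/d$, since otherwise $2^{-x}\ge1-o(1)$.

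As $\gamma\le1$, the map $y\mapsto y^\gamma$ is subadditive. Therefore
$$X\le X^0+\sum_ax_af(m_a)^\gamma\le X^0+\sum_aY_a .$$
Call $a$ *active* at $s$ if $Y_a\le\ell_a-Dj_a$. An active cell has $j_a\le\ell_a/D$, and an inactive one has $Y_a=R_a$.

If $b<a$ are both active, (i) gives $j_a\ge\ell_b/3-\ell_b/D\ge\ell_b/4$. Hence $\ell_b\le4j_a\le\ell_a/2$. The lengths of the active cells thus decrease geometrically, and for every active $a$,
$$\sum_{b<a,\ b\text{ active}}Y_b\le8j_a.\tag{13}$$
We split the event $\{X>x\}$ according to the last active cell.

**No cell is active.** Here $X\le X^0+R$, where $R=\sum_bR_b$. So either $X^0\ge x-3/d$, or else $R>1/d$ and $X^0+R>x$. By Eqs. (10) and (11), the second event has probability at most
$$2^{-x}\,\mathbb E\big[2^{X^0+R}\,\mathbf 1_{R>1/d}\big]\le2d^{-16}\,2^{-x}.$$

**The last active cell $a$ has $j_a=0$.** By (i), no earlier cell is active. By (ii), $X\le x_a+2/d+\sum_{b>a}R_b$.

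A cell with $x_a\ge x-3/d$ contributes at most $2^{-\ell_a}$. By Eq. (5), all these cells and the event $X^0\ge x-3/d$ together contribute at most $2^{3/d}\,2^{-x}$. This is the main term.

For a cell with $x_a<x-3/d$, the event requires $\sum_{b>a}R_b>x-x_a-2/d>1/d$. Eq. (12) and (iii) give $\mathbb E[\Pi_{>a}-1\mid\mathcal C_a]\le d^6\ell_a^{-20}$. By Eq. (10) and $x_a\le\ell_a$, these cells contribute at most
$$\sum_a2^{-\ell_a}\,2^{-(x-x_a-2/d)}\,2d^7\ell_a^{-20}=o(2^{-x}).$$

**The last active cell $a$ has $j_a=j\ge1$.** By Eq. (13),
$$X\le\ell_a-(D-8)j+Z_a,\qquad Z_a=X^0+\sum_{b\ne a}R_b .$$
We have $\Phi(Z_a)\le\Pi_{<a}\Pi_{>a}$, so Eq. (12) and (iii) give $\mathbb E[\Phi(Z_a)\mid j_a=j]\le2^{j+1}d^6$. Also $\Pr(j_a=j)\le n^j2^{-\ell_a}$.

Put $y=x+(D-8)j$. The pair $(a,j)$ contributes at most
$$2d^6(2n)^j\,\frac{2^{-\ell_a}}{\Phi\big(\max(y-\ell_a,0)\big)} .$$
The last fraction, summed over all integer lengths, is at most $(2+\pi^2/6)2^{-y}\le4\cdot2^{-y}$. Summing over $a$ and $j$ gives at most
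$$8d^7\,2^{-x}\sum_{j\ge1}\big(n2^{9-D}\big)^j ,$$
which is $o(2^{-x})$ by Eq. (4).

All estimates are uniform in $x$. This proves (U), and with it part 2 of Theorem 2. ∎

## Appendix C. The case $\gamma>1$

Subadditivity now fails. We replace the sum in Eq. (6) by a weighted sum whose weights add up to at most one.

Let $K_1$ be the largest power of two not exceeding $d/3$, and let $K_{i+1}$ be the largest not exceeding $K_i^{3/2}$. A long cell has *scale* $i$ if $3K_i\le\ell_a<3K_{i+1}$. The number of scales is $I=O(\log\log n)=O(\log d)$, so $I\le K_1$ for large $n$. Scale $i$ contains at most $6MK_i^{3/2}\le K_i^2$ cells. Give them distinct labels $(b,b')\in\{1,\dots,K_i\}^2$.

Let $z$ be the first $K_1$ spins. Let $z_i,z_i'$ be the two consecutive blocks of $K_i$ spins that follow $z$. For the cell $a$ with scale $i$ and label $(b,b')$, take the pattern with $z=\chi_i$, $z_i=\chi_b$, $z_i'=\chi_{b'}$ and all other entries $+1$. Each Hadamard row has the size of its block. Define
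$$q_a=H_i(z)^2H_b(z_i)H_{b'}(z_i'),\qquad Q=\sum_{i\le I}H_i(z)^2 .$$
By Eq. (7), $\sum_aq_a\le Q\le1$ and $q_a=1$ on $\mathcal C_a$. In particular the sets $\mathcal C_a$ are disjoint.

In the definition of $X^0$, list the configurations by increasing $Q$. Put
$$u=(1-Q)(X^0)^{1/\gamma}+\sum_{a\text{ long}}q_a\,x_a^{1/\gamma}f(m_a).$$
The first term depends on $d$ spins, and each $q_a$ has order at most eight. So $u$ has order at most $d+8$.

**Condition (L).** Since $\mathbb EQ\le3I/K_1^2$, we have $\Pr(Q>d^{-3/2})=o(1)$. Suppose a state with $Q>d^{-3/2}$ has $X^0=x>0$. Then every state with $Q\le d^{-3/2}$ has $X^0\ge x$, and Eq. (5) gives $2^{-x}\ge1-o(1)$.

Thus $X^0=o(1)$ uniformly on $\{Q>d^{-3/2}\}$, a set that contains every $\mathcal C_a$. Outside this set,
$$X\ge(1-Q)^\gamma X^0\ge X^0-\gamma d^{-1/2}.$$
Finally, $X\ge x_a$ on $\mathcal C_a$. This proves (L).

**Condition (U).** The weights add up to at most one, so
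$$X\le\max\big\{X^0,\ \max_ax_af(m_a)^\gamma\big\}.$$
We may assume $x\ge1/d$. If $X>x$, at least one of the following events occurs.

- $X^0>x$, or $s\in\mathcal C_a$ for some $a$ with $x_a>x$. By Eq. (5), this has probability at most $2^{-x}$.
- $j_a\ge1$ and $\ell_a-Dj_a>x$ for some $a$. This has probability at most $2d\,2^{-x}\sum_{j\ge1}(n2^{-D})^j=o(2^{-x})$, by Eq. (4).
- $R_a>x$ for some $a$. By Eq. (3) and the second bound in Eq. (10), this has probability at most $Cd\,2^{-x}\sum_a\ell_a^{-30}=o(2^{-x})$.

This proves (U), and with it part 3 of Theorem 2. ∎

## References

[1] R. J. Cubero, J. Jo, M. Marsili, Y. Roudi and J. Song. Statistical criticality arises in most informative representations. *J. Stat. Mech.*, 063402, 2019.

[2] T. Mora and W. Bialek. Are biological systems poised at criticality? *J. Stat. Phys.*, 144:268–302, 2011.

[3] M. Marsili. The peculiar statistical mechanics of Optimal Learning Machines. arXiv:1904.09144, 2019.

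[4] T. Mora, A. M. Walczak, W. Bialek and C. G. Callan. Maximum entropy models for antibody diversity. arXiv:0912.5175, 2009.

[5] D. J. Schwab, I. Nemenman and P. Mehta. Zipf's law and criticality in multivariate data without fine-tuning. arXiv:1310.0448, 2013.

[6] L. Aitchison, N. Corradi and P. E. Latham. Zipf's law arises naturally in structured, high-dimensional data. arXiv:1407.7135, 2014.

[7] O. Duranthon, M. Marsili and R. Xie. Maximal relevance and Optimal Learning Machines. arXiv:1909.12792, 2019.

[8] P. Abiuso, P. A. Erdman, M. Ronen, F. Noé, G. Haack and M. Perarnau-Llobet. Optimal thermometers with spin networks. arXiv:2211.01934, 2022.

[9] T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

[10] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

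[11] A. Ambainis and R. de Wolf. How low can approximate degree and quantum query complexity be for total Boolean functions? arXiv:1206.0717, 2012.

[12] G. Nikolov and A. Shadrin. On Markov–Duffin–Schaeffer inequalities with a majorant. II. arXiv:1210.7795, 2012.

[13] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *Advances in Neural Information Processing Systems*, 29, 2016.
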